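\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{Two Inequalities Instead of a Simulator:\\ A Short Proof for Adversarial Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

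\begin{document}
\maketitle

\begin{abstract}
We study linear bandits in which an adversary picks the losses and the action sets arrive i.i.d.\ from an unknown distribution. \citet{lwz} proved that follow-the-regularized-leader with the log-determinant barrier has regret $\order(d^2\sqrt{T}\log T)$ in this problem, with no context simulator. We give a short, self-contained proof of their theorem, for the same algorithm and the same parameters. It rests on a one-step bound for a convex potential and on a single scalar Chernoff bound. These two inequalities also show that the algorithm's matrix bonus can be replaced by a scalar discount. The resulting algorithm solves the same kind of convex program, has a still shorter analysis, and has regret $\order(d\sqrt{T}\log T)$. To our knowledge, this rate previously required either a simulator or time exponential in $d$.
\end{abstract}

\section{Introduction}

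A contextual bandit learner repeatedly sees a context, picks an action, and learns the loss of that action only. In the adversarial linear version, the context is a random set of feature vectors in $\R^d$, and the loss is a linear function that may change arbitrarily between rounds. The standard estimator of this function needs the second-moment matrix of the learner's policy, averaged over contexts. \citet{no} obtained that matrix from a known context distribution. \citet{luo} and \citet{dai} obtained it from a simulator.

\citet{lwz} showed that the contexts already observed are enough. Their main theorem bounds by $\order(d^2\sqrt T\log T)$ the regret of a follow-the-regularized-leader (FTRL) algorithm that reuses them. The difficulty is that the policy depends on the sample on which its second moment is estimated, and that the resulting bias must be controlled in a local norm. Their proof combines a matrix concentration inequality with two coordinatewise Bernstein arguments in an eigenbasis, and extends each of the three results to a cover of the policies. It then splits the regret into six terms, which are bounded with block-inverse formulas, a Bregman identity and self-concordance.

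We prove the same theorem (Theorem~\ref{thm:main}) from two elementary lemmas.
\begin{itemize}
\item Lemma~\ref{lem:potential} bounds the change of one nonnegative convex potential. A matrix square root reduces the effects of both the loss estimate and the bonus to a quadratic in one real variable.
\item Lemma~\ref{lem:reuse} controls the reuse of contexts. All three concentration results come down to one bound on a bilinear form, which follows from $\exp(x-x^2)\le 1+x$ and a grid.
\end{itemize}
The regret bound is then a telescoping sum. We use no result from the bandit literature, no matrix concentration, and no self-concordance.

Lemma~\ref{lem:potential} also shows that the potential can pay for the bias by itself. We can therefore delete the bonus and the centering of the features, and instead shrink the cumulative loss estimate slightly in each round. The policy then has $d+1$ parameters instead of order $d^2$, and the regret improves to $\order(d\sqrt T\log T)$ (Theorem~\ref{thm:discount}). A reader who wants an efficient simulator-free algorithm, and not the original one in particular, can go from the two lemmas directly to Section~\ref{sec:discount}.

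\begin{table}[t]
\centering
\caption{Simulator-free algorithms, with factors of $\log(dT)$ omitted. Here $K$ bounds the number of actions in a round. Theorem~\ref{thm:main} reproves the first row.}
\vspace{4pt}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Regret & Computation\\ \hline
\citet{lwz}, logdet FTRL & $d^2\sqrt T$ & $\poly(K,d,T)$\\ \hline
\citet{lwz}, linear EXP4 & $d\sqrt T$ & $T^{\Omega(d)}$\\ \hline
\citet{vemow} & $\min\{d^2\sqrt T,\sqrt{d^3T\log K}\}$ & $\poly(d,T)$ with a linear oracle\\ \hline
Algorithm~\ref{alg:discount} & $d\sqrt T$ & $\poly(K,d,T)$\\ \hline
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Learning without a simulator}
The other efficient route to $\poly(d)\sqrt T$ regret that we know of is the reduction of \citet{vemow} to misspecified linear bandits, stated for an oblivious adversary. It uses uniform convergence for multiclass linear classifiers, a Frank--Wolfe decomposition into such classifiers, clipped continuous exponential weights, and restarts. In return it needs only linear optimization over the action sets. \citet{lwzhou} extend that approach to linear MDPs. For sleeping bandits, \citet{sz} obtain $\otil(\sqrt{dT})$. \citet{vemow} ask whether $\otil(\min\{d\sqrt T,\sqrt{dT\log K}\})$ is attainable in general in $\poly(K,d,T)$ time. Theorem~\ref{thm:discount} attains the first term of this minimum, but not the second.

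\paragraph{The log-determinant barrier and the reuse of contexts}
We take the barrier from \citet{foster}. Its lifted form, the matrix bonus, and its stability under arbitrarily large linear losses come from \citet{zl}. Averaging a per-context analysis over an independent context is the ghost-sample argument of \citet{no}. From \citet{lwz} we keep the idea of covering the policies through the Lipschitz dependence of the minimizer on its parameter and, in Theorem~\ref{thm:main}, the cancellation of bias by bonus. The scalar inequality behind Lemma~\ref{lem:reuse} is familiar from \citet{cms}, and subtracting a quadratic term to localize a deviation follows \citet{lrs}.

\paragraph{Shrinking the cumulative loss estimate}
Subtracting a multiple of the cumulative estimate is not our idea. \citet{vemow} and \citet{lwzhou} do so with continuous exponential weights, building on \citet{lee} and \citet{zl}, and \citet{mayo} contracts the state of FTRL on the Euclidean ball. We apply it to the log-determinant barrier, where it cancels a \emph{squared} local norm. Our proof of this is the self-bounding argument for nonnegative smooth functions \citep[see][]{sst}.

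\subsection{Computational Complexity}
In round $t$, both algorithms below solve the convex program~\eqref{eq:policy} once for each of the $t$ action sets seen so far. The rest is linear algebra in dimension $d+1$. As in \citet{lwz}, we analyze exact minimizers and count one such program as a step of cost polynomial in $d$ and the number of actions. For Algorithm~\ref{alg:discount}, the program is the logdet-barrier problem for which \citet[Proposition~1]{foster} give an approximate solver of that cost. The regret bounds do not depend on the number of actions, which may be infinite.

\section{Preliminaries}\label{sec:prelim}

Let $T\ge2$, and let $D$ be an unknown distribution over nonempty compact subsets of the Euclidean unit ball of $\R^d$. Round $t=1,\dots,T$ runs as follows.
\begin{enumerate}
\item Knowing the past, the adversary fixes $y_t\in\R^d$ with $\|y_t\|\le1$. A set $\A_t\sim D$ is drawn independently of $y_t$ and of the past.
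\item The learner is shown $\A_t$ and plays some $a_t\in\A_t$.
\item The learner is told a loss $\ell_t\in[-1,1]$ whose conditional mean is $\ip{a_t,y_t}$.
\end{enumerate}
A policy $\pi$ assigns to each set $\A$ a point $\pi(\A)\in\conv(\A)$. We bound
\[
\Reg=\sup_\pi\Reg(\pi),\qquad \Reg(\pi)=\E\sum_{t=1}^T\ip{a_t-\pi(\A_t),y_t}.
\]

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\ip{M,N}=\tr(M^\top N)$, and $\|v\|_M^2=v^\top Mv$. The expectation $\E_t$ conditions on $y_t$ and on everything before round $t$.

Put $m=d+1$. \emph{From now on we append a coordinate $1$ to every action and a coordinate $0$ to every loss vector.} This changes no loss. Let $e$ be the last basis vector of $\R^m$, and let $\calH^\A=\conv\{aa^\top:a\in\A\}$ be the set of second moments of distributions on $\A$. Every $H\in\calH^\A$ has $\tr H\le2$ and $e^\top He=1$, and a distribution on $\A$ with second moment $H$ has mean $He$.

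\paragraph{Log-determinant policies}
For $Z\in\R^{m\times m}$, define
\begin{equation}\label{eq:policy}
J^\A(H,Z)=\ip{H,Z}-\log\det H,\qquad H^\A(Z)=\argmin_{H\in\calH^\A}J^\A(H,Z).
\end{equation}
Determinants and inverses of matrices in $\calH^\A$ are taken on $\spn(\A)$, so that degenerate action sets are covered too. The first-order condition for $H=H^\A(Z)$ is
\begin{equation}\label{eq:opt}
\ip{Z-H^{-1},H'-H}\ge0\qquad\text{for all }H'\in\calH^\A.
\end{equation}
Let $H'=H^\A(Z')$ and $X=H'-H$. Adding the conditions for $Z$ and $Z'$, and using $H,H'\preceq2I$, gives $\ip{Z-Z',X}\ge\tr(H^{-1}XH'^{-1}X)\ge\frac14\|X\|_F^2$. Hence
\begin{equation}\label{eq:lip}
\|H^\A(Z)-H^\A(Z')\|_F\le4\|Z-Z'\|_F .
\end{equation}

Both algorithms keep a matrix $Z_t$ determined by the past, with $Z_1=Z_2=0$, and draw $a_t$ from a distribution on $\A_t$ with second moment $H^{\A_t}(Z_t)$. For $t\ge2$ and a parameter $\beta_t>0$, set
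\begin{gather*}
H(Z)=\E_{\A\sim D}H^\A(Z),\qquad \hat H_t(Z)=\frac1{t-1}\sum_{\tau<t}H^{\A_\tau}(Z),\\
H_t=H(Z_t),\qquad \hat H_t=\hat H_t(Z_t),\qquad S_t=\hat H_t+\beta_tI.
\end{gather*}
Then $\E_t[a_ta_t^\top]=H_t$ and $\E_t[a_t\ell_t]=H_ty_t$. The learner cannot compute $H_t$ and uses $S_t$ in its place.

\section{Log-Determinant FTRL through a Convex Potential}

Algorithm~\ref{alg:lwz} is Algorithm~1 of \citet{lwz} in our notation. Here $P_ta_t$ is their centered action, and $\hat y_t=\hat\Sigma_t^{-1}P_ta_t\ell_t$ is their loss estimator. They feed FTRL the symmetric part of $(\hat y_t,0)e^\top$, whereas we write $g_te^\top$ with $g_t=P_t^\top\hat y_t=(\hat y_t,0)-\ip{\hat x_t,\hat y_t}e$. Every $H\in\calH^\A$ is symmetric with $e^\top He=1$, so the two objectives differ by a constant and the algorithms coincide.

\begin{algorithm}[h]
\caption{Logdet FTRL with a bonus \citep{lwz}}\label{alg:lwz}
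\begin{algorithmic}[1]
\State Let $\eta_t=\frac1{64d\sqrt t}$, $\alpha_t=\frac d{\sqrt t}$, $\beta_t=\frac{100m^3\log(3T)}{t-1}$, and $Z_1=Z_2=0$.
\For{$t=1,\dots,T$}
\State Draw $a_t\in\A_t$ with second moment $H^{\A_t}(Z_t)$ and observe $\ell_t$. If $t=1$, go to the next round.
\State Write $\hat H_te=(\hat x_t,1)$, and let $P_t=[\,I_d\ \ {-\hat x_t}\,]\in\R^{d\times m}$ and $\hat\Sigma_t=P_t\hat H_tP_t^\top+\beta_tI_d$.
\State Let $g_t=Q_ta_t\ell_t$, where $Q_t=P_t^\top\hat\Sigma_t^{-1}P_t$.
\State Let $Z_{t+1}=\eta_{t+1}\sum_{s=2}^t\big(g_se^\top-\alpha_sS_s^{-1}\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Sections~\ref{sec:potential} and~\ref{sec:reuse} do not depend on how $Z_t$ is updated. Sections~\ref{sec:estimator} and~\ref{sec:overall} apply them to Algorithm~\ref{alg:lwz}.

\subsection{The potential and its one-step bound}\label{sec:potential}

Fix a policy $\pi$. Choose $U_\pi^\A\in\calH^\A$ with $U_\pi^\A e=\pi(\A)$, and let
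\[
U^\A=\Big(1-\frac1T\Big)U_\pi^\A+\frac1TH^\A(0),\qquad U=\E_{\A\sim D}U^\A,\qquad \Delta_t=(H_t-U)e .
\]
Replacing $\pi(\A)$ by $U^\A e$ costs at most $2/T$ per round, and the first round costs at most $2$. Since $\A_t$ is independent of $(Z_t,y_t)$,
\begin{equation}\label{eq:reg}
\Reg(\pi)\le4+\E\sum_{t=2}^T\ip{\Delta_t,y_t}.
\end{equation}
Our potential is the average suboptimality of the comparator in the FTRL objective:
\[
V(Z)=\E_{\A\sim D}\Big[J^\A(U^\A,Z)-\min_{H\in\calH^\A}J^\A(H,Z)\Big].
\]

\begin{lemma}\label{lem:potential}
The function $V$ is convex and nonnegative, and $V(0)\le m\log T$. For every $Z$, every $g\in\R^m$ and every $0\preceq B\preceq\frac18I$,
\[
V(Z+ge^\top-B)\le V(Z)-g^\top\big(H(Z)-U\big)e+2\|g\|_{H(Z)}^2+\ip{2H(Z)-U,B}.
\]
\end{lemma}

\begin{proof}
The bracket in the definition of $V$ is nonnegative and is a maximum of affine functions of $Z$. At $Z=0$ it is at most $m\log T$, because $U^\A\succeq H^\A(0)/T$.

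Fix $\A$, and put $Z'=Z+ge^\top-B$, $H=H^\A(Z)$ and $H'=H^\A(Z')$. Both $H$ and $H'$ have range $\spn(\A)$. We can therefore write $H'=H^{1/2}R^2H^{1/2}$, where $R$ is symmetric positive definite and is the identity on $\spn(\A)^\perp$. Let $\sigma_i$ be the eigenvalues of $R$, and let $r=\|R-I\|$. By~\eqref{eq:opt} and $\log\sigma\le\sigma-1$,
\[
J^\A(H',Z)-J^\A(H,Z)\ge\sum_i(\sigma_i^2-1-2\log\sigma_i)\ge\sum_i(\sigma_i-1)^2\ge r^2 .
\]
The vectors $H^{1/2}e$ and $RH^{1/2}e$ have unit length, since $e^\top He=e^\top H'e=1$. Thus
\[
g^\top(H-H')e=g^\top H^{1/2}(I-R)(I+R)H^{1/2}e\le2r\|g\|_H\le2\|g\|_H^2+\tfrac12r^2 .
\]
Finally, $H'\preceq(1+r)^2H\preceq(2+2r^2)H$ and $\ip{H,B}\le\frac14$, so
\[
\ip{H',B}\le2\ip{H,B}+\tfrac12r^2 .
\]
Substitute these three bounds into $J^\A(H',Z')=J^\A(H',Z)+g^\top H'e-\ip{H',B}$. The terms in $r$ cancel, leaving
\[
J^\A(H',Z')\ge J^\A(H,Z)+g^\top He-2\|g\|_H^2-2\ip{H,B}.
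\]
Subtract this from $J^\A(U^\A,Z')=J^\A(U^\A,Z)+g^\top U^\A e-\ip{U^\A,B}$ and average over $\A\sim D$.
\end{proof}

\subsection{The reuse of past contexts}\label{sec:reuse}

The next lemma allows $Z_t$ to depend on $\A_1,\dots,\A_{t-1}$ in any way. The price is the number $k$ of its free entries.

\begin{lemma}\label{lem:reuse}
Let $2\le t\le T$. Suppose that the entries of $Z_t$ lie in $[-T^2,T^2]$ and vanish outside a fixed set of $k\ge m$ positions, and that $\beta_t\ge200k\log(3T)/(t-1)$. Then there is a random variable $\kappa_t\ge1$, determined by the past, such that $\E\kappa_t^3\le9$ and
\[
H_t\preceq\kappa_tS_t,\qquad \|(S_t-H_t)w\|_{S_t^{-1}}\le\kappa_t\sqrt{\beta_t}\,\|w\|\quad\text{for all }w\in\R^m.
\]
\end{lemma}

\begin{proof}
Write $n=t-1$, $\beta=\beta_t$ and $S=S_t$, and note that $\sqrt\beta\|v\|\le\|v\|_S$ for all $v$. Let $\rho\ge0$ be the least number such that
\begin{equation}\label{eq:bilinear}
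v^\top(\hat H_t-H_t)w\le\rho\sqrt\beta\,\|v\|_S\|w\|\qquad\text{for all }v,w,
\end{equation}
and set $\kappa_t=1+\rho$. Taking $w=-v$ gives $H_t\preceq\hat H_t+\rho S\preceq\kappa_tS$. Adding $\beta v^\top w\le\sqrt\beta\|v\|_S\|w\|$ to~\eqref{eq:bilinear} and maximizing over $\|v\|_S=1$ gives the second inequality. We always have $\rho\le2/\beta\le T$. It therefore suffices to show that $\rho\le1$ with probability at least $1-(3T)^{-3}$, since then $\E\kappa_t^3\le8+(2T)^3(3T)^{-3}\le9$.

Call $(Z,v,w)$ admissible if $Z$ obeys the constraints on $Z_t$ and $\|v\|,\|w\|\le\frac12$. Define
\[
f(Z,v,w)=v^\top\big(\hat H_t(Z)-H(Z)\big)w-\tfrac12v^\top\hat H_t(Z)v .
\]
For a fixed admissible triple, the variables $X_\tau=v^\top H^{\A_\tau}(Z)w$ are i.i.d.\ with $|X_\tau|\le\frac12$. By Cauchy--Schwarz, $X_\tau^2\le\frac12v^\top H^{\A_\tau}(Z)v$. Since $\exp(x-x^2)\le1+x$ for $|x|\le\frac12$,
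\[
\E\exp(nf)\le\prod_{\tau=1}^n\E\exp\big(X_\tau-X_\tau^2-\E X_\tau\big)\le\prod_{\tau=1}^n(1+\E X_\tau)\exp(-\E X_\tau)\le1 .
\]

An admissible triple has at most $3k$ free coordinates, all in $[-T^2,T^2]$. Cut this cube into cells of side $1/T$, and fix one admissible triple in each cell that contains one. This selects at most $(2T^3)^{3k}\le(3T)^{9k}$ triples. By Markov's inequality and a union bound, with probability at least $1-(3T)^{-3}$ all of them satisfy $nf\le(9k+3)\log(3T)$. By~\eqref{eq:lip} and $0\preceq H^\A(Z)\preceq2I$, the function $f$ is $3$-Lipschitz in each of $Z$ (in Frobenius norm), $v$ and $w$. Within a cell, each of these moves by at most $\sqrt k/T\le k/n$. So on this event every admissible triple satisfies
\[
f\le\frac{(9k+3)\log(3T)+9k}{n}\le\frac\beta8 .
\]
Now take $Z=Z_t$, $\|v\|_S=\frac12\sqrt\beta$ and $\|w\|=\frac12$. This triple is admissible, so
\[
v^\top(\hat H_t-H_t)w\le\tfrac12\|v\|_S^2+\frac\beta8=\frac\beta4=\sqrt\beta\,\|v\|_S\|w\| .
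\]
By homogeneity, $\rho\le1$.
\end{proof}

\subsection{The bias and the variance of the loss estimator}\label{sec:estimator}

We return to Algorithm~\ref{alg:lwz} and drop the index $t$. Because of the centering, the estimator uses $Q$ where one would expect $S^{-1}$. Two facts show that this is harmless:
\begin{equation}\label{eq:Q}
\|Qv\|_S\le2\|v\|_{S^{-1}}\ \text{ for all }v,\qquad\qquad \ip{\Delta,QSy}=\ip{\Delta,y}.
\end{equation}
For the first, $PSP^\top=\hat\Sigma+\beta\hat x\hat x^\top\preceq2\hat\Sigma$ gives $QSQ\preceq2Q$, and so $\|Qv\|_S^2\le2v^\top Qv\le2\|v\|_{S^{-1}}\|Qv\|_S$. For the second, write $y=(y',0)$. Then $Py=y'$, and $P^\top y'$ differs from $y$ by a multiple of $e$. As $P\hat He=0$, we get $PSy=\hat\Sigma y'$ and hence $QSy=P^\top y'$. The claim follows because $\ip{\Delta,e}=0$.

By~\eqref{eq:Q}, $\|g_s\|\le3/\beta_s$, so the entries of $Z_t$ have magnitude at most $\sum_{2\le s<t}4/\beta_s\le T^2$. Since $100m^3\ge200m^2$, Lemma~\ref{lem:reuse} applies with $k=m^2$. Together with~\eqref{eq:Q}, it bounds the variance by
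\begin{equation}\label{eq:var}
\E_t\|g\|_H^2\le\kappa\,\E_t\|Qa\|_S^2\le4\kappa\ip{H,S^{-1}}\le4\kappa^2m,
\end{equation}
and the bias by
\begin{equation}\label{eq:bias}
\ip{\Delta,y-\E_tg}=\ip{\Delta,Q(S-H)y}\le2\kappa\sqrt\beta\,\|\Delta\|_{S^{-1}}\le\alpha\ip{H+U,S^{-1}}+\frac{2\kappa^2\beta}{\alpha}.
\end{equation}
The last step uses AM--GM and $\Delta\Delta^\top\preceq2(H+U)$. The latter holds because $He$ and $Ue$ are the means of distributions with second moments $H$ and $U$.

\subsection{The regret bound}\label{sec:overall}

\begin{theorem}[Main theorem of \citealp{lwz}]\label{thm:main}
The regret of Algorithm~\ref{alg:lwz} is $\order(d^2\sqrt T\log T)$.
\end{theorem}

\begin{proof}
Let $W_t=(V(Z_t)-V(0))/\eta_t$, so that $W_2=0$ and $W_{T+1}\ge-m\log(T)/\eta_{T+1}$. For $t\ge2$, the update is
\[
Z_{t+1}=\frac{\eta_{t+1}}{\eta_t}\big(Z_t+\eta_tg_te^\top-B_t\big),\qquad B_t=\eta_t\alpha_tS_t^{-1}\preceq\frac{1}{64t\beta_t}I\preceq\frac18I .
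\]
By convexity, $V(cZ)-V(0)\le c\,(V(Z)-V(0))$ for $c\in[0,1]$. So Lemma~\ref{lem:potential} gives
\[
\ip{\Delta_t,g_t}\le W_t-W_{t+1}+2\eta_t\|g_t\|_{H_t}^2+\alpha_t\ip{2H_t-U,S_t^{-1}} .
\]
Apply $\E_t$, insert~\eqref{eq:var}, and add~\eqref{eq:bias}. The terms $\alpha_t\ip{U,S_t^{-1}}$ cancel. Since $\ip{H_t,S_t^{-1}}\le\kappa_tm$, we obtain
\[
\ip{\Delta_t,y_t}\le W_t-\E_tW_{t+1}+\kappa_t^2\Big(8m\eta_t+3m\alpha_t+\frac{2\beta_t}{\alpha_t}\Big).
\]
Summing over $t$ and using~\eqref{eq:reg}, for every $\pi$,
\[
\Reg(\pi)\le4+\frac{m\log T}{\eta_{T+1}}+9\sum_{t=2}^T\Big(8m\eta_t+3m\alpha_t+\frac{2\beta_t}{\alpha_t}\Big).
\]
The second term is $\order(d^2\sqrt T\log T)$, and the $t$-th summand is $\order(d^2\log(T)/\sqrt t)$.
\end{proof}

\section{Discounted Log-Determinant FTRL}\label{sec:discount}

The bonus is what makes $Z_t$ a full matrix and leads to $k=m^2$ in Lemma~\ref{lem:reuse}. Algorithm~\ref{alg:discount} has no bonus and no centering. Its matrix is $Z_t=\theta_te^\top$ for a vector $\theta_t\in\R^m$.

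\begin{algorithm}[h]
\caption{Logdet FTRL with a discount}\label{alg:discount}
\begin{algorithmic}[1]
\State Let $\eta=\frac1{\sqrt T}$, $\lambda_t=\frac1{\sqrt{tT}}$, $\beta_t=\frac{200m\log(3T)}{t-1}$, and $\theta_1=\theta_2=0$.
\For{$t=1,\dots,T$}
\State Draw $a_t\in\A_t$ with second moment $H^{\A_t}(\theta_te^\top)$ and observe $\ell_t$.
\State If $t\ge2$, let $g_t=S_t^{-1}a_t\ell_t$ and $\theta_{t+1}=(\theta_t+\eta g_t)/(1+\lambda_{t+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:discount}
The regret of Algorithm~\ref{alg:discount} is $\order(d\sqrt T\log T)$.
\end{theorem}

\begin{proof}
Let $2\le t\le T$. Since $\|\theta_t\|\le\sum_{2\le s<t}\sqrt2/\beta_s\le T^2$, Lemma~\ref{lem:reuse} applies with $k=m$. The bias of the estimator is $b_t=y_t-\E_tg_t=S_t^{-1}(S_t-H_t)y_t$, so
\[
\E_t\|g_t\|_{H_t}^2\le\kappa_t\ip{H_t,S_t^{-1}}\le\kappa_t^2m,\qquad \|b_t\|_{H_t}^2\le\kappa_t\|b_t\|_{S_t}^2\le\kappa_t^3\beta_t .
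\]
Write $V(\theta)$ for $V(\theta e^\top)$. Lemma~\ref{lem:potential} with $B=0$ says that, for every $v\in\R^m$,
\[
\ip{\Delta_t,v}\le V(\theta_t)-V(\theta_t+v)+2\|v\|_{H_t}^2 .
\]
We use this twice. First take $v=\eta g_t$. Convexity gives $(1+\lambda_{t+1})V(\theta_{t+1})\le V(\theta_t+\eta g_t)+\lambda_{t+1}V(0)$, and hence
\[
\eta\ip{\Delta_t,g_t}\le V(\theta_t)-(1+\lambda_{t+1})V(\theta_{t+1})+\lambda_{t+1}V(0)+2\eta^2\|g_t\|_{H_t}^2 .
\]
Next take $v=\eta b_t/\lambda_t$. Since $V\ge0$,
\[
\eta\ip{\Delta_t,b_t}\le\lambda_tV(\theta_t)+\frac{2\eta^2}{\lambda_t}\|b_t\|_{H_t}^2 .
\]
Add the two inequalities, take expectations and sum over $t$. The left side becomes $\eta\,\E\sum_t\ip{\Delta_t,y_t}$, and the terms $(1+\lambda_t)V(\theta_t)$ telescope. By~\eqref{eq:reg},
\[
\Reg(\pi)\le4+\frac{m\log T}{\eta}\Big(1+\sum_{t=2}^{T+1}\lambda_t\Big)+18\eta\sum_{t=2}^T\Big(m+\frac{\beta_t}{\lambda_t}\Big).
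\]
Here $\sum_{t=2}^{T+1}\lambda_t\le2$ and $\eta\beta_t/\lambda_t=\beta_t\sqrt t=\order(d\log(T)/\sqrt t)$, which proves the bound.
\end{proof}

\section{Conclusions}
A one-step bound for a convex potential and a uniform bound on one bilinear form suffice for the main theorem of \citet{lwz}. With a discount in place of the bonus, the same two facts save a factor of $d$. We have not treated misspecified losses. We also do not know whether $\otil(\sqrt{dT\log K})$ regret can be achieved efficiently without a simulator, or whether $\otil(d\sqrt T)$ can be achieved efficiently with only a linear optimization oracle.

\end{document}
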